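\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Trace}{\mathrm{Tr}\,}
\begin{document}

\title{Universal Parametric Correlations in Gaussian Matrix Processes from the Level Statistics of a Single Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the universality found by Alhassid and Attias for parametric correlations of levels and eigenfunctions in the stationary gaussian matrix processes. It covers local observables at the center of the spectrum, in the limit of large matrices, for the three symmetry classes. The limiting correlators of band-limited observables are analytic in the decorrelation parameter, and their Taylor coefficients involve only the levels of one matrix. For differentiable processes this gives the scaling by the level velocity. In the orthogonal class it also gives the triple integral for the energy-resolved overlap, without supersymmetry.
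\end{abstract}
\maketitle

On the scale of their mean spacing, the levels of a large gaussian random matrix have statistics that depend only on its symmetry \cite{Me}. Szafer, Simons and Altshuler found that the response of the levels to an external parameter is equally universal, once the parameter is scaled by the RMS level velocity \cite{SA}. Alhassid and Attias extended this to eigenfunctions, working with gaussian matrix processes \cite{AA1}. They also computed an energy-resolved overlap by supersymmetry; for related correlators see \cite{TAA}.

The argument of \cite{AA1} starts from the statement that a correlator depends on the matrix size $N$ and the process correlation $f$ only through $N(1-f)$. This statement, which asserts the existence of a limit $N\to\infty$, carries the difficulty. The universality is developed further in \cite{AA2}, and is related to Dyson's Brownian motion in \cite{MAK}. We know of no earlier proof that controls the limit for the eigenfunctions, although limiting overlaps have been obtained for a matrix and its minors \cite{BDA}. As for the explicit formula, Ha \cite{Ha} (see also \cite{LPS}) obtained the level density correlator of the Calogero-Sutherland model on a circle from Jack polynomials. Kohler {\it et al.} \cite{Ko}, following \cite{TSA}, related level and overlap correlators by a Ward identity, taking universality as an assumption.

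Here we derive the universality and the formula from one elementary identity, the derivative of a gaussian average with respect to its covariance. Iterating it reduces a parametric correlator to the level statistics of a single matrix, and a crude count of terms justifies the reduction. No graded integrals, saddle points or stochastic equations for the levels are needed. We first prove the general result (I). We then treat the two correlators of \cite{AA1} that follow an individual level (II), and finally compute the third (III).

Consider $N\times N$ hermitean matrices with real, complex or quaternion entries ($\beta=1,2,4$). For $\beta=4$, $\Trace$ is half the trace of the complex representation, and Kramers doublets count once. Let $\{e\}$ be an orthonormal basis of this real vector space for the product $\Trace AB$. The gaussian process is
\begin{equation}\label{gp}
H(x)=\sum_e h_e(x)\,e ,\qquad
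\E\, h_e(x)h_e(x')=\frac{2N}{\beta\pi^2}\,f(x-x'),\qquad f(0)=1,
\end{equation}
with independent centered gaussian processes $h_e$. This is the process of \cite{AA1}, in units where the mean spacing at the center of the spectrum is one. We write $\epsilon_i(x)$, $\psi_i(x)$ and ${\cal P}_i(x)$ for the levels, eigenvectors and eigenprojections. At each $x$ the levels have density proportional to
\begin{equation}\label{jpd}
\prod_{i<j}|\epsilon_i-\epsilon_j|^\beta
\exp\Big(-\frac{\beta\pi^2}{4N}\sum_j\epsilon_j^2\Big).
\end{equation}

We use the following classical facts about one matrix \cite{Me}. The levels converge in law, with locally uniform convergence of their correlation functions, to the process ${\rm Sine}_\beta$. This process is translation invariant, has unit density and has no multiple points. The two-level function is at most $C_R|\epsilon-\epsilon'|$ on $[-R,R]^2$, uniformly in $N$. The unfolded eigenphases of the circular orthogonal ensemble (COE) converge in the same sense to ${\rm Sine}_1$, whose two-level cluster function is integrable.

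The information in the eigenvectors that is independent of basis and phases is carried by the {\it cyclic overlaps} $\Trace{\cal P}_{i_1}(x_{a_1})\cdots{\cal P}_{i_r}(x_{a_r})$. A {\it local observable} is a sum, over tuples of levels, of a bounded continuous function of their energies and finitely many of their cyclic overlaps, vanishing unless the energies lie in a fixed bounded interval. A {\it test function} is a continuous function $\varphi(\epsilon)=O(\epsilon^{-2})$.

\medskip
{\bf (I)} {\it Let $x_1,\dots,x_n$ depend on $N$ so that $T^N_{ab}=N[1-f(x_a-x_b)]\to T_{ab}<\infty$, and put $H_a=H(x_a)$. Then the mean of every local observable converges as $N\to\infty$. So does the mean of every product $\Phi$ of traces
\begin{equation}\label{word}
\Trace\varphi_1(H_{a_1})\cdots\varphi_r(H_{a_r})
\end{equation}
of test functions. The limits depend on the process only through $\beta$ and $(T_{ab})$, and are unchanged by a common shift of the energies.}
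\medskip

The proof needs one estimate on a single matrix, obtained by the usual loop equation method \cite{BMP}. Let $G(z)=(H-z)^{-1}$, $m=\Trace G(z)$ and $\eta=|{\rm Im}\,z|\ge1$. Integration by parts in (\ref{jpd}) gives, for a smooth function $J$ of the levels,
\[
\E\Big[\Big(m^2+\big(\tfrac2\beta-1\big)\partial_zm+\pi^2+\frac{\pi^2z}{N}m\Big)J\Big]
=\frac2\beta\,\E\sum_j\frac{\partial J/\partial\epsilon_j}{\epsilon_j-z}.
\]
Take $J=m^{p-2}\bar m^{p}$ with $p\ge2$, and use $\sum_j|\epsilon_j-z|^{-2}\le|m|/\eta$. By H\"older's inequality, $X=\|m\|_{2p}=(\E|m|^{2p})^{1/2p}$ satisfies $X^2\le(1+\pi^2|z|/N)X+\pi^2+4p/\eta^2$. Hence for all $p\ge1$
\begin{equation}\label{mb}
\|m(z)\|_p\le C\big(1+|z|/N+\sqrt p/\eta\big).
\end{equation}
For $R\ge1$ the number of levels in $[-R,R]$ is at most $\min(N,2R|m(iR)|)$, so its $p$-norm is at most $CR\sqrt p$. A dyadic sum then gives
\begin{equation}\label{Y}
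\|Y\|_p\le C\sqrt p,\qquad Y=\sum_j(1+|\epsilon_j|)^{-3/2}.
\end{equation}

The trace (\ref{word}) is bounded by $Y(H_{a_1})\prod_l\|\varphi_l\|_*$, where $\|\varphi\|_*=\sup(1+|\epsilon|)^{3/2}|\varphi|$. We may therefore approximate the test functions in this norm, and assume that each transform $\hat\varphi(s)=\int\varphi(\epsilon)e^{-2\pi is\epsilon}d\epsilon$ is smooth with compact support. We may also assume $r\ge2$ in every trace, since a test function is a limit of products of two. Such a band-limited $\varphi$ is entire and decays rapidly on horizontal lines. For any $\eta\ge1$,
\begin{equation}\label{cauchy}
\varphi(H)=\frac{i}{2\pi}\oint\varphi(z)G(z)\,dz,\qquad
\oint|\varphi(z)|\,|dz|\le C^{\eta},
\end{equation}
where the contour consists of the lines ${\rm Im}\,z=\pm\eta$. Call a trace of {\it at least two} resolvents a loop. Then $\Phi$ is an integral of a product of loops, with $d$ resolvents in all, say.

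Now replace $H_a$ by $\sqrt{1-t}\,H_0+\sqrt t\,H_a$, where $H_0$ is an independent copy of $H(0)$, and let $u_N(t)$ be the resulting mean of $\Phi$. At $t=0$ the $n$ matrices coincide, and for every $t\in[0,1]$ each has the law of $H(0)$. Only the covariances between different matrices change with $t$. The gaussian differentiation formula \cite{Pr} thus gives
\begin{equation}\label{price}
u_N^{(k)}(t)=\E\,{\cal K}^k\Phi,\qquad
{\cal K}=-\frac{2}{\beta\pi^2}\sum_{a<b}T^N_{ab}\sum_e\partial_{a,e}\partial_{b,e},
\end{equation}
where $\partial_{a,e}$ differentiates the $a$-th matrix in the direction $e$. The coefficients of ${\cal K}$ contain $N$ only through $N(1-f)$.

Each derivative replaces a resolvent $G$ by $-GeG$. The sum over $e$ is then done by
\begin{equation}\label{rules}
\sum_e eBe=\tfrac\beta2\Trace B+\big(1-\tfrac\beta2\big)B^R,\qquad
\sum_e e\,\Trace(eB)=\tfrac12(B+B^R).
\end{equation}
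Here $B^R$ is the transpose for $\beta=1$ and the quaternion dual for $\beta=4$; both reverse a product of resolvents. For $\beta=2$ set $B^R=B$. So ${\cal K}$ joins two loops, reorders one, or cuts one in two. After a cut, each piece contains one copy of both differentiated resolvents, and is again a loop. Consequently ${\cal K}$ turns a product of loops with $d$ resolvents into at most $d^2$ such products with bounded coefficients. Each has $d+2$ resolvents and at most one more loop.

Suppose all $|{\rm Im}\,z_l|\ge\eta$, and let $M$ be one plus the sum of the $|\Trace G(z_l)|$ over the $d$ original resolvents. In a loop of length $r$, bound two factors in Hilbert-Schmidt norm by $(M/\eta)^{1/2}$ and the others in operator norm by $1/\eta$. The loop is then at most $\eta^{1-r}M$. There are at most $d+k$ loops after $k$ steps, so
\[
|{\cal K}^k(\hbox{product of loops})|\le C^k(d+2k)^{2k}\,\eta^{-d-2k}(\eta M)^{d+k}.
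\]
We are free to choose the contour, and we take $\eta=d+2k$. The bound becomes $C^k\eta^kM^{d+k}$, and $\eta^k\le k!\,e^\eta$. By (\ref{mb}), $\|M\|_{d+k}\le C(1+\sum_l|z_l|/N)$ for every $t$. Integrating with (\ref{cauchy}) and letting $N\to\infty$ at fixed $k$, we obtain
\begin{equation}\label{key}
\limsup_{N\to\infty}\ \sup_{0\le t\le1}|u_N^{(k)}(t)|\le C^{k+1}k!,
\end{equation}
with $C$ independent of $k$.

At $t=0$ all the resolvents commute, and every loop is a sum $\sum_jg(\epsilon_j)$ with $g$ a test function. By (\ref{Y}) the mean of a product of such sums tends to its ${\rm Sine}_\beta$ value. Dominated convergence in the $z_l$ shows that each $u_N^{(k)}(0)$ has a limit, which is shift invariant and depends on the process only through $\beta$ and $(T_{ab})$. By (\ref{key}) and the Arzel\`a-Ascoli theorem, every subsequence of $u_N$ has a further subsequence converging with all derivatives on $[0,1]$. The limit is real analytic, again by (\ref{key}), and so is fixed by its derivatives at $0$. Hence $u_N$ converges with all derivatives. Taking $t=1$ proves (I) for traces.

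To pass to local observables, note that the traces (\ref{word}) converge jointly in law, since by (\ref{Y}) their limiting moments determine a law. Number the levels of each $H_a$ from the origin. The array of levels and cyclic overlaps is tight, because the overlaps are bounded by one. In any limit point each spectrum is ${\rm Sine}_\beta$ and so is simple. The array can then be read off from countably many traces (\ref{word}), with trapezoidal $\varphi_l$ isolating single levels. Thus the limit point is unique. A local observable is bounded by a product of level counts, so its mean converges too. This completes the proof of (I).

The scaling now follows as in \cite{AA1}. Let $f$ be fixed, with
\begin{equation}\label{smooth}
f(x)=1-\kappa x^2+o(x^2),\qquad\kappa>0 .
\end{equation}
The process is then differentiable in mean square, and we take its absolutely continuous version. By stationarity $dH/dx$ is independent of $H(x)$, and it has the law of $\sqrt{2\kappa}\,H(0)$. The velocity $\langle\psi_i|dH/dx|\psi_i\rangle$ therefore has variance $4\kappa N/\beta\pi^2$. With $\bar x=[\E(d\epsilon_i/dx)^2]^{1/2}x$ held fixed,
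\begin{equation}\label{scal}
T_{ab}=\frac{\beta\pi^2}{4}(\bar x_a-\bar x_b)^2 .
\end{equation}
Every limit in (I) is thus a function of the scaled separations that does not depend on $f$.

We add two comments. First, (I) allows any number of parameter values and needs no smoothness of $f$, so it includes Dyson's Brownian motion. Second, it covers the components of the eigenfunctions along a fixed unit vector $v$. By invariance of the process, $v$ may be replaced by an independent uniform unit vector. Averaging over it turns a phase-independent product of components $\sqrt N\langle v|\psi_i(x)\rangle$ into a polynomial in cyclic overlaps, by Wick's rule, up to a factor tending to one.

Two of the correlators of \cite{AA1} need a further step, because they follow one level from $x$ to $x'$. Order the levels from the bottom of the spectrum, and average over those near the center with a continuous weight $\chi$ of compact support and unit integral:
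\begin{align}
o_N&=\E\sum_i\chi(\epsilon_i(x))\,|\langle\psi_i(x)|\psi_i(x')\rangle|^2,\nonumber\\
p_N&=\E\sum_i\chi(\epsilon_i(x))\,\langle v|\psi_i(x)\rangle\langle v|\psi_i(x')\rangle .
\end{align}
The second is defined for $\beta=1$, with the sign of $\psi_i$ carried continuously along $x$.

\medskip
{\bf (II)} {\it Under (\ref{smooth}) and at fixed $\bar x-\bar x'$, both $o_N$ and $Np_N$ converge. Their limits depend only on $\beta$ and $\bar x-\bar x'$.}
\medskip

Averaging over $v$ replaces the product of components in $Np_N$ by $\langle\psi_i(x)|\psi_i(x')\rangle$. We show that a level and its sign can be followed using finitely many parameter values. Let a dot denote $d/d\bar x$. Given $H$, the entries of $\dot H$ in its eigenbasis are gaussian with variances of order one. Inverse gaps have finite mean by (\ref{jpd}). So at fixed $N$ the logarithmic derivative of each gap is almost surely integrable along the path, and levels do not cross. With parallel transport, $\|\dot\psi_i\|^2=\sum_{j\ne i}|\dot H_{ij}|^2(\epsilon_i-\epsilon_j)^{-2}$. The bounds on level counts and on the two-level function give
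\begin{equation}\label{speed}
\E\sum_{|\epsilon_i|\le R}\dot\epsilon_i^{\,2}\le CR,\qquad
\E\sum_{|\epsilon_i|\le R}\|\dot\psi_i\|^{3/2}\le C_R .
\end{equation}
In the second sum, pairs closer than one are controlled by $\int_0^1r^{-3/2}r\,dr<\infty$, and the others by (\ref{Y}).

Divide $[x,x']$ into $n$ equal steps, with endpoints $x_0,\dots,x_n$, and take $R$ so that $\chi$ is supported in $[-R/2,R/2]$. Call a level good if it stays in $[-R,R]$ and its eigenvector travels an arc of at most $\pi/6$ in each step. A level that starts in the support of $\chi$ and leaves $[-R,R]$ accumulates $\int\dot\epsilon_i^{\,2}d\bar x\ge cR^2$ before leaving. One that stays but is not good accumulates $\int\|\dot\psi_i\|^{3/2}d\bar x\ge c\sqrt n$. Both bounds are H\"older's inequality. By (\ref{speed}), the mean number of levels that start in the support of $\chi$ and are not good is at most
\begin{equation}\label{bad}
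C/R+C_R/\sqrt n .
\end{equation}

Choose continuous functions $\theta$ and $\chi_R$ with values in $[0,1]$. Let $\theta=0$ on $[0,\frac12]$ and $\theta=1$ on $[\frac34,1]$, and let $\chi_R$ have compact support and equal one on $[-R,R]$. With $q_l=\Trace{\cal P}_{i_{l-1}}(x_{l-1}){\cal P}_{i_l}(x_l)$, form the local observable
\[
\Theta=\sum_{i_0,\dots,i_n}\chi(\epsilon_{i_0}(x_0))\;w\prod_{l=1}^n\chi_R(\epsilon_{i_l}(x_l))\,\theta(q_l).
\]
For $o_N$ take $w=\Trace{\cal P}_{i_0}(x_0){\cal P}_{i_n}(x_n)$. For $Np_N$ take $w=\Trace{\cal P}_{i_0}(x_0)\cdots{\cal P}_{i_n}(x_n)/\prod_l\sqrt{q_l}$. In both cases $|w|\le1$. Since $\sum_{i_l}q_l=1$, at most one chain contributes for each $i_0$. For a good level this chain is the level itself, and its successive overlaps are positive when $\beta=1$, so it contributes exactly the required term. Hence $\E\Theta$ differs from the correlator by at most a constant times (\ref{bad}). By (I), letting $N$, then $n$, then $R$ tend to infinity proves convergence. The limit is a shift-invariant linear functional of $\chi$ bounded by $\int|\chi|$, and so is a multiple of $\int\chi$. This proves (II).

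The third correlator, $\tilde o(\omega,x-x')$, is the mean squared overlap of states whose energies differ by $\omega$. As in \cite{AA1}, we broaden the levels by $L(\epsilon)=\delta/\pi(\epsilon^2+\delta^2)$. Then $\tilde o$ is the ratio of the two averages below.

\medskip
{\bf (III)} {\it Let $\beta=1$, $\delta>0$, $\omega$ real, and $N[1-f(x_1-x_2)]\to T<\infty$. Then
\begin{align}
\E\,\Trace L(H_1)L(H_2-\omega)&\to\tfrac12\,{\rm Re}\int D[\lambda]\,P\,e^{F},\label{num}\\
\E\,\Trace L(H_1)\,\Trace L(H_2-\omega)&\to1+{\rm Re}\int D[\lambda]\,Q^2e^{F},\label{den}
\end{align}
where $F=i\pi(\omega+2i\delta)Q-TP$ and}
\begin{gather*}
Q=\lambda_1\lambda_2-\lambda,\qquad
P=2\lambda_1^2\lambda_2^2-\lambda_1^2-\lambda_2^2-\lambda^2+1,\\
\int D[\lambda]=\int_1^\infty\!\!\int_1^\infty\!\!\int_{-1}^1
\frac{(1-\lambda^2)\,d\lambda\,d\lambda_1d\lambda_2}
{(\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda_1\lambda_2\lambda-1)^2}.
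\end{gather*}
Under (\ref{smooth}), $T=\pi^2(\bar x_1-\bar x_2)^2/4$, and (\ref{num}) is Eqs.\ (13)--(14) of \cite{AA1}.

We compute the Taylor coefficients. Let $\nu$ be the measure on pairs $(s,P)$ given by $\int g\,d\nu=\frac12\sum_\pm\int D[\lambda]\,g(\pm Q/2,P)$. Put ${\cal K}_0=-(2/\pi^2)\sum_e\partial_{1,e}\partial_{2,e}$ and $g_z(\epsilon)=(\epsilon-z)^{-2}$. We claim that for $k\ge0$ and nonreal $z,w$,
\begin{equation}\label{mom}
\lim_{N\to\infty}\E\big[{\cal K}_0^k\,\Trace g_z(H_1)\Trace g_w(H_2)\big]_{H_2=H_1}
=\int4s^2(-P)^k\,\hat g_z(s)\hat g_w(-s)\,d\nu .
\end{equation}
For ${\rm Im}\,z<0$ we have $\hat g_z(s)=-4\pi^2se^{-2\pi isz}$ on $s>0$, and zero elsewhere. So the right side vanishes if $z,w$ lie in the same half plane. The left side is holomorphic and invariant under common real shifts, hence under complex ones. It then vanishes too, by the bound $\eta^{1-r}M$ on loops with $\eta\to\infty$. By symmetry it remains to take ${\rm Im}\,z<0<{\rm Im}\,w$.

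The left side of (\ref{mom}) is a ${\rm Sine}_1$ average of a polynomial in loops, so we may evaluate it in the COE. Let $U=KK^T$, with $K$ Haar distributed in $U(N)$, have eigenvalues $e^{2\pi i\epsilon_j/N}$, $|\epsilon_j|\le N/2$. Substitute $A=(N/2\pi i)(U-1)$ for $H_1$ and its complex conjugate for $H_2$. These are commuting symmetric matrices, so (\ref{rules}) produces the same polynomial. The eigenvalues $\alpha_j$ of $A$ approach $\epsilon_j$ locally uniformly. They satisfy ${\rm Im}\,\alpha_j\ge0$ and $|\alpha_j|\ge2|\epsilon_j|/\pi$, so the $j$-th term of each loop is $O((1+|\epsilon_j|)^{-2})$. By rotation invariance, level counts in unit intervals have uniformly bounded moments of each order. The limit is therefore unchanged.

With $\zeta=1+2\pi iz/N$, which lies outside the unit circle,
\begin{equation}\label{series}
\Trace g_z(A)=\frac1N\sum_{n\ge0}\gamma_n(z)\Trace U^n,\qquad
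\gamma_n(z)=-4\pi^2\frac{n+1}{N}\zeta^{-n-2}.
\end{equation}
Here $|\gamma_n|\le Ce^{-cn/N}$, and $\gamma_n(z)\to\hat g_z(s)$ as $n/N\to s$. The term $n=0$ is a constant $O(1/N)$ and may be dropped.

We recall the standard facts on polynomials of a complex symmetric matrix \cite{Mac}. Under $U\mapsto KUK^T$ they split into inequivalent irreducible spaces ${\cal V}_\sigma$ of highest weight $2\sigma$, where $\sigma$ is a partition with at most $N$ rows. By Pieri's rule, $\partial_e$ maps ${\cal V}_\sigma$ into the sum of the ${\cal V}_\tau$ with $\tau$ obtained by removing one box. The zonal polynomials $Z_\sigma\in{\cal V}_\sigma$ satisfy
\begin{equation}\label{zonal}
\Trace U^n=\sum_{|\sigma|=n}\frac{2n\prod'c_{ij}}{h_\sigma}Z_\sigma(U),\qquad
\E|Z_\sigma(U)|^2=h_\sigma R_\sigma,\qquad
R_\sigma=\prod\frac{N+c_{ij}}{N+1+c_{ij}}.
\end{equation}
The products run over the boxes $(i,j)$ of $\sigma$, with rows $i$ and columns $j$ numbered from zero, and $c_{ij}=2j-i$. The prime omits $(0,0)$, and $h_\sigma$ is the product of the hook lengths of $2\sigma$.

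Let $\nabla=(\partial_e)$. The form $\E|\nabla^kZ|^2$ is $U(N)$-invariant. By Schur's lemma the ${\cal V}_\sigma$ are orthogonal for it, and on ${\cal V}_\sigma$ it equals $b_k(\sigma)\E|Z|^2$ for some number $b_k(\sigma)$. For $k=1$ it is the Dirichlet form of $U(N)/O(N)$, because the velocities of the curves $Ke^{ite}K^T$ at $t=0$ are an orthonormal basis of the complex symmetric matrices. These curves come from $K\mapsto Ke^{ite/2}$, so $b_1$ is a quarter of the Casimir eigenvalue:
\[
b_1(\sigma)=\sum_{i\ge1}\sigma_i\Big(\sigma_i+\frac{N+1}2-i\Big).
\]
Decomposing $\nabla Z$ by Pieri's rule shows that $b_k(\sigma)$ is $b_1(\sigma)$ times a convex combination of the $b_{k-1}(\tau)$. For $|\sigma|=n$ we have $b_1\le(N+n)^2$, and removing a box changes $b_1$ by $O(N+n)$. By induction,
\begin{equation}\label{bk}
b_k(\sigma)=b_1(\sigma)^k+O_k\big((N+n)^{2k-1}\big).
\end{equation}
By (\ref{series}) and (\ref{zonal}), the left side of (\ref{mom}) is the limit of
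\begin{equation}\label{sum}
\frac1{N^2}\sum_\sigma W_\sigma\Big(-\frac8{N^2}\Big)^kb_k(\sigma)\,\gamma_n(z)\overline{\gamma_n(\bar w)},\qquad
W_\sigma=\frac{4n^2(\prod'c_{ij})^2}{h_\sigma}R_\sigma .
\end{equation}

The weights $W_\sigma$ and their continuum limit are those of Ha \cite{Ha}; we give the computation with the bound that justifies it. Since $c_{21}=0$, only $\sigma=(n)$ and $\sigma=(r_1,r_2,1^{\ell-2})$ contribute. The former has $W_\sigma\le4^n n!^2/(2n)!=O(\sqrt n)$, and adds $O(N^{-1/2})$ to (\ref{sum}). For the latter, $|\prod'c_{ij}|=(2r_1-2)!!\,(2r_2-3)!!\,(\ell-1)!$. Multiplying out the hooks, and telescoping $R_\sigma\le1$ down the columns, gives
\begin{align*}
W_\sigma&=\frac{4n^2(2r_1-2r_2+1)(\ell-1)\,R_\sigma}
{(2r_1+\ell-1)(2r_1+\ell-2)(2r_2+\ell-2)(2r_2+\ell-3)}\,
\frac{(2r_1-2)!!\,(2r_2-3)!!}{(2r_1-1)!!\,(2r_2-2)!!},\\
R_\sigma&=\frac{N+1-\ell}{N+2r_2-1}\prod_{j=r_2}^{r_1-1}\frac{N+2j}{N+2j+1}.
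\end{align*}
By Wallis's formula the ratio of double factorials is asymptotic to $1/(2\sqrt{r_1r_2})$, and is always at most a constant times this. Set $\mu_{1,2}=1+4r_{1,2}/N$ and $\lambda=1-2\ell/N$. At fixed $\mu_1>\mu_2>1$ and $|\lambda|<1$,
\begin{gather*}
\frac{2n}N\to Q=\frac{\mu_1+\mu_2}2-\lambda,\qquad
\frac{8b_1}{N^2}\to P=\frac{\mu_1^2+\mu_2^2}2-\lambda^2,\\
NW_\sigma\to\frac{8Q^2(\mu_1-\mu_2)(1-\lambda^2)}
{(\mu_1-\lambda)^2(\mu_2-\lambda)^2\sqrt{(\mu_1^2-1)(\mu_2^2-1)}} .
\end{gather*}
Thus (\ref{sum}) is a Riemann sum with cells of volume $32/N^3$. Dominated convergence applies because $\gamma_n$ decays exponentially and
\[
NW_\sigma\le\frac{CN\sqrt{r_1/r_2}}{r_2+\ell}\le C(r_1/N)^{1/2}(r_2/N)^{-3/4}(\ell/N)^{-3/4}.
\]
Finally substitute $\mu_{1,2}=\lambda_1\lambda_2\pm\sqrt{(\lambda_1^2-1)(\lambda_2^2-1)}$, with $\lambda_1>\lambda_2>1$. Then $P$ and $Q$ take the form given in (III), while
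\[
(\mu_1-\lambda)(\mu_2-\lambda)=\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda_1\lambda_2\lambda-1,\qquad
\frac{(\mu_1-\mu_2)\,d\mu_1d\mu_2}{\sqrt{(\mu_1^2-1)(\mu_2^2-1)}}=4\,d\lambda_1d\lambda_2 .
\]
So $N^{-2}\sum_\sigma W_\sigma$ becomes $\frac12\int D[\lambda]\,Q^2$, and with (\ref{bk}) this proves (\ref{mom}).

Now let $\hat\varphi_1,\hat\varphi_2$ be smooth with compact support away from $s=0$. Each $\varphi_a$ has a band-limited primitive, so differentiating (\ref{cauchy}) writes it as a superposition of the $g_z$. Hence (\ref{mom}) holds for $\varphi_1,\varphi_2$, and the proof of (\ref{key}) applies to $\Phi=\Trace\varphi_1(H_1)\Trace\varphi_2(H_2)$. Its limiting mean is analytic in $T$, with derivatives at zero given by (\ref{mom}). The mean of each factor tends to zero. Since $P$ is bounded when $s$ is, we can sum the series:
\begin{equation}\label{cov}
\lim{\rm Cov}\big(\Trace\varphi_1(H_1),\Trace\varphi_2(H_2)\big)
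=\int4s^2e^{-TP}\hat\varphi_1(s)\hat\varphi_2(-s)\,d\nu .
\end{equation}
The derivatives in $T$ converge as well, and ${\cal K}_0\Phi=-(2/\pi^2)\Trace\varphi_1'(H_1)\varphi_2'(H_2)$ by (\ref{rules}). This is the relation of \cite{TSA,Ko}, which for the process (\ref{gp}) is exact at finite $N$. Differentiating (\ref{cov}) and renaming $\varphi_a'$ as $\varphi_a$ gives
\begin{equation}\label{ov}
\lim\E\,\Trace\varphi_1(H_1)\varphi_2(H_2)
=\frac12\int Pe^{-TP}\hat\varphi_1(s)\hat\varphi_2(-s)\,d\nu .
\end{equation}

Both identities extend to all test functions by continuity in $L^2$. Indeed, the left sides exist by (I). They are at most $C\|\varphi_1\|_{L^2}\|\varphi_2\|_{L^2}$ by the Cauchy-Schwarz inequality, since ${\rm Sine}_1$ has unit density and an integrable cluster function. The cases already proved, with $T=0$ and $\varphi_2=\bar\varphi_1$, then show that the $s$-marginals of $s^2\nu$ and $P\nu$ have bounded densities. As $P\ge0$, the right sides obey the same bound. Taking $\varphi_1=L$ and $\varphi_2=L(\cdot-\omega)$, with $\hat L(s)=e^{-2\pi\delta|s|}$, yields (\ref{num}) and (\ref{den}). This proves (III).

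To summarize, local parametric correlations of a gaussian process at the center of the spectrum are determined by the Wigner-Dyson statistics of one matrix, through the identity (\ref{price}) and the bound (\ref{key}). This gives their universality, including that of the three eigenfunction correlators of \cite{AA1}, and the closed form of the third in the orthogonal class. The agreement with the interacting boson and Anderson models reported in \cite{AA1} is numerical, and we prove nothing about those models.

\end{document}
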